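# A Sharp Last-Iterate Bound for Straight-Through Training of Quantized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training with the straight-through estimator (STE) deploys the quantized version of its last iterate. For least squares with rotated and quantized weights, Wei et al. (2025) bounded the loss of this model by the quantization errors incurred during training. Their bound multiplies the squared error by a factor of order at least $\kappa^4$, where $\kappa$ is the condition number of the features. General results on biased gradients reduce this factor to $\kappa$. We show that the worst-case factor is
$$\Theta\big(\log\kappa\cdot(1+\alpha(\log\log\kappa)^2)\big)$$
for large $\kappa$ and long runs, where $\alpha\le 1/3$ is the normalized step size. We also determine the factor at every finite horizon. The upper bound holds for every quantizer, does not depend on the dimension, and needs no interpolation assumption. The matching lower bound holds for the standard absmax quantizer at every bit-width of at least two. For unbiased quantization errors, the sharp factor is $\Theta(1+\alpha\log\kappa)$.

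## 1. Introduction

The STE (Bengio et al., 2013; Courbariaux et al., 2015) evaluates gradients at quantized weights and applies them to a full-precision copy. Rounding therefore affects the final model in two ways. The last iterate is rounded, and every earlier rounding error has perturbed the path to that iterate. Methods that improve training by shrinking the rounding error rely on the second effect being under control.

RoSTE (Wei et al., 2025) is one such method: it selects rotations of the weights and activations that make the quantization error small. Its main theorem supports this choice on a least squares model. If the quantization error has mean square at most $\varepsilon^2$ in the prediction norm, the theorem bounds the limiting loss by a multiple of $\varepsilon^2$. That multiple is at least $288\kappa^4$, so the guarantee is weak for ill-conditioned features.

This paper determines the correct multiple up to a universal constant, for the same recursion and the same measure of error. We prove three results.

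- **Upper bound (Theorem 3.2).** For any quantizer, the error made $k$ steps before the end enters the final loss with a weight of order $1/k$, apart from a geometric discount and a $(\log\log\kappa)^2$ correction. The dependence on $\kappa$ drops from polynomial to nearly logarithmic. The theorem also allows larger steps and labels that cannot be interpolated.
- **Matching lower bound (Theorem 3.4).** The resulting factor is optimal jointly in the condition number, the step size and the horizon, including the iterated logarithm. It is attained by the absmax quantizer studied by Wei et al.
- **Unbiased errors (Proposition 3.5).** If the errors have conditional mean zero, the optimal factor is $1+\alpha\log\kappa$. A small step size thus removes the logarithm for unbiased rounding. For absmax rounding it does not.

### 1.1. Related Works

**Last-iterate bounds for the STE.** The closest result is Theorem 4.3 of Wei et al. (2025), recalled in (3) below. Counathe et al. (2026, Theorem 1) bound the loss of the final quantized model for smooth Polyak–Łojasiewicz objectives. They build on the analysis of biased SGD by Ajalloeian & Stich (2020). Both of these works cover more general losses than we do.

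On least squares with Gram matrix $G$, a weight error $e$ causes a gradient bias with $\|Ge\|^2\le\lambda_{\max}e^\top Ge$. Inserting this estimate into those two results gives the middle rows of the following table.

| Analysis | Factor multiplying $\varepsilon^2$ at the last iterate |
|---|---|
| Wei et al. (2025) | at least $\kappa^4$ |
| Counathe et al. (2026), specialized | $O(\kappa^2)$ |
| Ajalloeian & Stich (2020), specialized | $O(\kappa)$ |
| This paper | $\Theta\big(\log\kappa\,(1+\alpha(\log\log\kappa)^2)\big)$ |

**Other guarantees for the STE.** Li et al. (2017) control the averaged full-precision weights. Eamaz (2026) bounds the time-averaged excess loss of weights rounded to a fixed grid by the squared grid spacing, with a sharp constant. A time average does not control the model at a prescribed step (see Remark 3.6). Jeong et al. (2025) study recovery of planted binary weights, and Ichikawa et al. (2025) study high-dimensional limits of the dynamics.

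**Last iterates without quantization.** Varre et al. (2021), Attia et al. (2025) and Schliserman & Koren (2026) analyze the last iterate of SGD under interpolation. The last of these proves an $O(1/T)$ rate for quadratics by comparing dyadic time scales. We claim no novelty for the corresponding term of our bound. Logarithmic gaps between last and averaged iterates are known in nonsmooth optimization (Harvey et al., 2019).

**Tools.** Our factor $\log\kappa$ is a quantitative form of the failure of $\ell^\infty$ maximal regularity (Baillon, 1980; Kalton & Portal, 2008). The square-function estimate (12) is of a kind standard in that theory. The iterated logarithm comes from the maximal inequality of Rademacher (1922) and Menshov (1923), and our lower bound uses the classical Hilbert-matrix example for its sharpness (see Kashin & Saakyan, 1989). Separating least squares SGD into a mean recursion and a martingale is also standard (e.g., Bach & Moulines, 2013). We prove the versions that we need.

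## 2. Preliminary

### 2.1. Uniform Quantization

For a bit-width $b_w\ge2$, let $M=2^{b_w-1}-1$. The symmetric *absmax* quantizer is
$$Q_w(v)=s(v)\,\big\lfloor v/s(v)\big\rceil,\qquad s(v)=\|v\|_\infty/M, \tag{1}$$
where $\lfloor\cdot\rceil$ rounds each entry to the nearest integer and $Q_w(0)=0$. This is the quantizer in Proposition 4.4 of Wei et al. (2025). Only our lower bound uses its specific form.

### 2.2. The Rotated STE on Least Squares

Fix an orthogonal matrix $R$, an activation quantizer $Q_x$ and a weight quantizer $Q_w$. The model with weights $w$ predicts $\langle Q_x(Rx),Q_w(Rw)\rangle$. We work in rotated coordinates and write
$$z=Q_x(Rx),\qquad v_t=Rw^t,\qquad q_t=Q_w(v_t),\qquad e_t=q_t-v_t .$$
With i.i.d. samples $(z_t,y_t)$ and a deterministic starting point $v_0$, the STE recursion of Wei et al. is
$$v_{t+1}=v_t-\eta\,(z_t^\top q_t-y_t)\,z_t . \tag{2}$$

Our upper bounds allow $Q_w$ to be random and to depend on the history. They only need a filtration $(\mathcal F_t)$ such that $q_t$ is $\mathcal F_t$-measurable, while $(z_t,y_t)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

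The loss is $\mathcal L(q)=\frac12\mathbb E(z^\top q-y)^2$, with a minimizer $v^\star$ and minimum $\mathcal L^\star$. Let $G=\mathbb E[zz^\top]\neq0$ and $\|v\|_G^2=v^\top Gv$, so that $\mathcal L(q)-\mathcal L^\star=\frac12\|q-v^\star\|_G^2$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and the smallest *nonzero* eigenvalue of $G$. Put
$$\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \mu=\frac{\eta\lambda_{\min}}2,\qquad \varepsilon_t^2=\mathbb E\|e_t\|_G^2 .$$

### 2.3. The Previous Bound

Assume $\mathcal L^\star=0$ and $\|z\|_G^2\le\rho$, and take $\eta=\lambda_{\min}/(6\rho)$. Theorem 4.3 of Wei et al. (2025) states that
$$\mathbb E\mathcal L(q_T)\le(1-\mu)^T\mathcal L(q_0)+(6+2\mu^{-1})\sum_{k=0}^T(1-\mu)^{k-1}\varepsilon_{T-k}^2 . \tag{3}$$
If $\varepsilon_t\equiv\varepsilon$, the right side tends to at least $2\mu^{-2}\varepsilon^2$. Since $\rho\ge\operatorname{tr}G^2\ge\lambda_{\max}^2$, we have $\mu^{-1}\ge12\kappa^2$. This gives the factor $288\kappa^4$ quoted above.

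## 3. Theoretical Results

We keep only the boundedness of the features.

**Assumption 3.1 (Bounded Features).** We have $\|z\|^2\le\beta$ almost surely and $\mathbb Ey^2<\infty$. The normalized step size $\alpha:=\eta\beta$ lies in $(0,1/3]$.

For a horizon $T\ge1$, define
$$\tau=\Big\lceil\frac1{\eta\lambda_{\max}}\Big\rceil,\qquad J=1+\log_2\min\{\kappa,\,1+\eta\lambda_{\max}T\},\qquad \Gamma=1+\alpha\log^2(1+J).$$
Here $\tau$ is the fastest relaxation time of (2), and $J$ counts the dyadic time scales that matter within $T$ steps. The initial error is measured by
$$D_T=\|v_0-v^\star\|^2_{G(I+\eta TG)^{-1}}\le\min\Big\{\|v_0-v^\star\|_G^2,\ \frac{\|v_0-v^\star\|^2}{\eta T}\Big\}.$$
Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Theorem 3.2.** *Under Assumption 3.1, for every weight quantizer and every $T\ge1$, the recursion (2) satisfies*
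$$\mathbb E\mathcal L(q_T)-\mathcal L^\star\le C\Big[(1-\mu)^TD_T+\alpha\mathcal L^\star+\varepsilon_T^2+\Gamma\sum_{k=1}^T\frac{(1-\mu)^k}{\tau+k}\,\varepsilon_{T-k}^2\Big]. \tag{4}$$

The proof is in Appendix A.

To compare (4) with (3), note that $z$ lies in the range of $G$ almost surely. Hence $\|z\|_G^2\le\rho$ gives Assumption 3.1 with $\beta=\rho/\lambda_{\min}$, and the step size in (3) corresponds to $\alpha=1/6$. Under interpolation, $D_T\le4\mathcal L(q_0)+2\varepsilon_0^2$. So (4) implies (3) up to a universal constant, with the same contraction rate, and it replaces the coefficient $6+2\mu^{-1}$ in the sum by $C\Gamma/(\tau+k)$.

Taking the smallest valid $\beta$ and $\eta=1/(3\beta)$ also improves the rate $\mu$ by the factor $2\rho/(\beta\lambda_{\min})\ge2$. This factor is of order $\kappa$ when $\rho\asymp\beta\lambda_{\max}$.

**Corollary 3.3.** *If in addition $\varepsilon_t\le\varepsilon$ for all $t\le T$, then*
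$$\mathbb E\mathcal L(q_T)-\mathcal L^\star\le C\big[(1-\mu)^TD_T+\alpha\mathcal L^\star+J\Gamma\,\varepsilon^2\big]. \tag{5}$$

*Proof.* The sum $\sum_{k=1}^T(1-\mu)^k/(\tau+k)$ is at most $\log(1+T/\tau)\le\log(1+\eta\lambda_{\max}T)$. Splitting it at $k=1/\mu$ shows that it is also at most $\log(1+2\kappa)+1$. Hence it is at most $CJ$. $\square$

**Optimality.** The two factors in $J\Gamma$ have different causes. Errors made at different time scales can be stored in different eigendirections of $G$, so that all of them are present at step $T$. This gives $J$. The stored errors also create gradient noise, and each sample can be sensitive to the time scale at which its own residual is largest. This maximum over partial sums gives $\alpha\log^2(1+J)$. Both effects occur for the quantizer (1).

**Theorem 3.4.** *Let $\alpha\in(0,1/3]$, $K\ge1$, $T\ge1$, $b_w\ge2$ and $\varepsilon>0$. Put $J_*=1+\log_2\min\{K,1+\alpha T\}$. There are a finite data set with $\|z\|\le1$ and $\kappa\le K$, and a starting point with $\mathcal L(v_0)=0$, for which the following holds. The recursion (2) with $\eta=\alpha$ and the $b_w$-bit absmax quantizer satisfies $\|e_t\|_G\le\varepsilon$ for all $t\le T$ on every sample path, and*
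$$\mathbb E\mathcal L(q_T)\ge c\,J_*\big(1+\alpha\log^2(1+J_*)\big)\,\varepsilon^2 .$$

The proof is in Appendix B. It first constructs a bad sequence of errors. It then shows that absmax rounding in a higher dimension reproduces that sequence exactly, after an arbitrarily small perturbation.

Every instance with $\|z\|\le1$, $\kappa\le K$, $\eta=\alpha$ and $\mathcal L(v_0)=0$ has $J\le J_*$ and $D_T=\mathcal L^\star=0$. Corollary 3.3 and Theorem 3.4 therefore match up to a universal constant for all $\alpha$, $K$ and $T$ in the stated ranges.

**Unbiased Errors.** Stochastic rounding without clipping produces errors with conditional mean zero. Such errors do not accumulate coherently, although they still create gradient noise.

**Proposition 3.5.** *In Corollary 3.3, suppose also that $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$ for $1\le t\le T$. Then (5) holds with $1+\alpha J$ in place of $J\Gamma$.*

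*Conversely, let $\alpha,K,T,\varepsilon$ be as in Theorem 3.4. There are a data set and a starting point as in that theorem, and independent symmetric errors with $\|e_t\|_G\le\varepsilon$, such that (2) with $\eta=\alpha$ and $q_t=v_t+e_t$ has $\mathbb E\mathcal L(q_T)\ge c(1+\alpha J_*)\varepsilon^2$.*

The proof is in Appendix C.

**Remark 3.6.** The logarithms are the price of stopping at a prescribed step. Under interpolation, the usual expansion of the squared distance gives
$$\mathbb E\|v_{t+1}-v^\star\|^2\le\mathbb E\|v_t-v^\star\|^2-2\eta(1-\alpha)\,\mathbb E\mathcal L(q_t)+\eta\varepsilon_t^2 .$$
Summing over $t<T$ shows that the instances of Theorem 3.4 have time-averaged loss $O(\varepsilon^2)$.

## 4. Conclusion

We determined, up to a universal constant, how much the last iterate of the STE can amplify weight quantization error on least squares. The upper bound holds for every rotation and every quantizer. It supports the use of quantization error as a surrogate objective even for badly conditioned features.

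The lower bound is a worst-case statement. Its instance depends on $T$, may have dimension exponential in $T$, and uses the data-dependent scale in (1). We leave open whether the factor is smaller for a fixed grid, or for a random rotation drawn after the data.

## A. Proof of Theorem 3.2

We split the iterate into three parts, caused by the initialization, the quantization errors and the sampling noise. Each part is then estimated in a maximal seminorm in which the sampling noise acts as a contraction.

### A.1. Decomposition

The residuals and all terms of (4) depend only on projections onto the range of $G$, so we may assume $G\succ0$. We may also assume that $\varepsilon_0,\dots,\varepsilon_T$ are finite. All iterates are then square integrable.

Below, $\mathbb E$ averages over the training run, and $\mathbb E_z$ averages over an independent test sample $(z,y)$. Put
$$u_t=v_t-v^\star,\qquad \nu=y-z^\top v^\star,\qquad r_t(z,y)=z^\top(u_t+e_t)-\nu .$$
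Then $\mathbb E_z[\nu z]=0$ and $\mathbb E_z\nu^2=2\mathcal L^\star$. The recursion (2) becomes
$$u_{t+1}=(I-\eta G)u_t-\eta Ge_t+\zeta_t,\qquad \zeta_t=-\eta\big(r_t(z_t,y_t)z_t-G(u_t+e_t)\big),$$
where the $\zeta_t$ are martingale differences.

To account for the geometric discount, let
$$\gamma=\sqrt{1-\mu},\qquad P=(I-\eta G)/\gamma,\qquad B=I-P .$$
Since $\mu\le1/6$, we have $\gamma\ge0.91$ and $1-\gamma=\mu/(1+\gamma)\le0.262\,\eta\lambda_{\min}$. Hence $\gamma B=\eta G-(1-\gamma)I\succeq0.738\,\eta G$. Together with $P\succeq I-\eta G$, this gives
$$\tfrac23\gamma^{-2}\eta G\preceq B\preceq\eta G\preceq\tfrac13I,\qquad \tau\|B\|\le\tau\eta\lambda_{\max}\le\tfrac43 . \tag{6}$$
The matrices $G$, $P$ and $B$ commute.

Let $\tilde u_t,\tilde e_t,\tilde r_t,\tilde\nu_t$ denote $u_t,e_t,r_t,\nu$ multiplied by $\gamma^{T-t}$. Let $\tilde\zeta_t=\gamma^{T-t-1}\zeta_t$ and $f_t=-\gamma^{-1}\eta B^{-1}G\tilde e_t$. By (6), $\|f_t\|_G\le\frac32\|\tilde e_t\|_G$. We have $\tilde u_{t+1}=P\tilde u_t+Bf_t+\tilde\zeta_t$, so $\tilde u_t=h_t+a_t+m_t$ with
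$$h_t=\gamma^TP^tu_0,\qquad a_t=\sum_{s<t}BP^{t-1-s}f_s,\qquad m_t=\sum_{s<t}P^{t-1-s}\tilde\zeta_s .$$
The weighted sum in (4) equals
$$\mathcal E:=\sum_{k=1}^T\frac{\mathbb E\|\tilde e_{T-k}\|_G^2}{\tau+k}.$$

For a sequence $\phi=(\phi_t)_{0\le t<T}$ of random functions of $(z,y)$, define
$$\mathcal N(\phi)^2=\mathbb E_z\max_{n\ge1}\frac1{\tau+n}\sum_{k=1}^{\min(n,T)}\mathbb E\big[\phi_{T-k}(z,y)^2\big].$$
A vector $v$ is identified with the function $z^\top v$. Being the $L^2$ norm of a maximum of seminorms, $\mathcal N$ is a seminorm. Directly from the definition,
$$\mathcal N(\phi)^2\le\sum_{k=1}^T\frac{\mathbb E\,\mathbb E_z\phi_{T-k}^2}{\tau+k}, \tag{7}$$
$$\mathcal N(\phi)^2\le\mathbb E\,\mathbb E_z\max_{t}\phi_t^2 . \tag{8}$$

### A.2. The Sampling Noise

**Lemma A.1.** *We have $\mathbb E\|m_T\|_G^2\le C\alpha\,\mathcal N(\tilde r)^2$ and $\mathcal N(m)^2\le\frac94\alpha\,\mathcal N(\tilde r)^2$.*

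*Proof.* Let $g_k(z,y)=\mathbb E[\tilde r_{T-k}(z,y)^2]$ for $1\le k\le T$, and let $g_k=0$ for $k>T$. Put $g^*=\max_n(\tau+n)^{-1}\sum_{k\le n}g_k$, so that $\mathbb E_zg^*=\mathcal N(\tilde r)^2$. A variance is at most the second moment, so every deterministic matrix $W$ satisfies
$$\mathbb E\|W\tilde\zeta_{T-k}\|^2\le\eta^2\gamma^{-2}\,\mathbb E_z\big[\|Wz\|^2g_k\big]. \tag{9}$$

*First bound.* Let $c_k=z^\top GP^{2(k-1)}z$. Orthogonality of martingale differences and (9) give
$$\mathbb E\|m_T\|_G^2\le\eta^2\gamma^{-2}\,\mathbb E_z\sum_{k\ge1}c_kg_k .$$
The sequence $c_k$ decreases to zero. Summation by parts yields
$$\sum_kc_kg_k\le g^*\sum_{n\ge1}(c_n-c_{n+1})(\tau+n)=g^*\Big(\tau c_1+\sum_kc_k\Big).$$
By (6), $\tau c_1\le\frac43\beta/\eta$ and $\sum_kc_k\le z^\top GB^{-1}z\le\frac32\beta/\eta$. The first bound follows.

*Second bound.* Let $(z',y')$ be another independent sample, and put $F_l=z^\top P^lz'$. Orthogonality and (9) give, for fixed $z$,
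$$\mathbb E(z^\top m_{T-k})^2\le\eta^2\gamma^{-2}\,\mathbb E_{z'}\sum_{l\ge0}F_l^2\,g_{k+l+1}(z',y').$$
Let $\delta_p=|F_{p-1}^2-F_p^2|$ for $p\ge1$. Since $F_l\to0$, we have $F_l^2\le\sum_{p>l}\delta_p$.

In the next double sum, every index of $g$ is at most $n+p$ and occurs at most $\min(n,p)$ times. Thus
$$\sum_{k=1}^n\sum_{l=0}^{p-1}g_{k+l+1}\le\min(n,p)\,(\tau+n+p)\,g^*\le2p\,(\tau+n)\,g^* .$$
Combining these estimates,
$$\mathcal N(m)^2\le2\eta^2\gamma^{-2}\,\mathbb E_{z'}\Big[g^*(z',y')\ \mathbb E_z\sum_{p\ge1}p\,\delta_p\Big]. \tag{10}$$

By the AM–GM inequality, $p\,\delta_p\le p^2(F_{p-1}-F_p)^2+\frac14(F_{p-1}+F_p)^2$. Therefore
$$\mathbb E_z[p\,\delta_p]\le z'^\top GP^{2(p-1)}\big(p^2B^2+\tfrac14(I+P)^2\big)z' .$$
Every eigenvalue $\theta$ of $P$ lies in $[2/3,1)$, and
$$\sum_{p\ge1}\theta^{2(p-1)}\Big(p^2(1-\theta)^2+\frac{(1+\theta)^2}4\Big)=\frac{\psi(\theta)}{1-\theta},\qquad \psi(\theta)=\frac{1+\theta^2}{(1+\theta)^3}+\frac{1+\theta}4 .$$
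With $x=1+\theta$ we have $\psi''=(2x^2-12x+24)/x^5>0$. Also $\psi(2/3)<3/4=\psi(1)$, so $\psi\le3/4$ on $[2/3,1]$. Using (6),
$$\mathbb E_z\sum_pp\,\delta_p\le\tfrac34\,z'^\top GB^{-1}z'\le\tfrac98\,\gamma^2\beta/\eta .$$
Substituting this into (10) proves the second bound. $\square$

### A.3. The Initialization

**Lemma A.2.** *We have $\|h_T\|_G^2+\mathcal N(h)^2\le C(1-\mu)^TD_T$.*

*Proof.* Split $h$ into its restrictions to $t<T/2$ and to $t\ge T/2$. Apply (7) to the first restriction. Apply (8) to the second, together with
$$\max_{T/2\le t\le T}(z^\top h_t)^2\le2(z^\top h_T)^2+2T\sum_{T/2\le t<T}(z^\top Bh_t)^2 .$$
This gives
$$\|h_T\|_G^2+\mathcal N(h)^2\le C\Big[\frac1T\sum_{t<T}\|h_t\|_G^2+\|h_T\|_G^2+T\sum_{T/2\le t<T}\|Bh_t\|_G^2\Big]. \tag{11}$$

Consider a common eigenvector of $G$ and $B$, with eigenvalues $\lambda$ and $b$. Let $x$ be the coordinate of $u_0$ along it. Its contribution to the bracket in (11) is at most
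$$\gamma^{2T}\lambda x^2\Big(\min\Big\{1,\frac1{bT}\Big\}+e^{-2bT}+(bT)^2e^{-bT}\Big)\le\frac{C\gamma^{2T}\lambda x^2}{1+bT}.$$
Since $b\ge\frac23\eta\lambda$, summing over an eigenbasis proves the lemma. $\square$

### A.4. The Quantization Errors

**Lemma A.3.** *We have $\mathbb E\|a_T\|_G^2\le C\mathcal E$ and $\mathcal N(a)^2\le C\log^2(1+J)\,\mathcal E$.*

*Proof.* For $S\subseteq\{1,\dots,T\}$, let
$$\sigma(S)=\max_b\sum_{k\in S}(\tau+k)\,b^2(1-b)^{2(k-1)},$$
where $b$ ranges over the eigenvalues of $B$. Summing the series and using (6) gives $\sigma(S)\le\max_b(\tau b+1)\le3$. The Cauchy–Schwarz inequality in each eigencoordinate gives
$$\Big\|\sum_{k\in S}BP^{k-1}f_{T-k}\Big\|_G^2\le\sigma(S)\sum_{k\in S}\frac{\|f_{T-k}\|_G^2}{\tau+k}. \tag{12}$$
Taking $S=\{1,\dots,T\}$ proves the first claim.

For the second claim, define for $j\ge0$
$$n_j=2^j\tau,\qquad I_j=\{1\le k\le T:\ n_j\le\tau+k<2n_j\},\qquad E_j=\frac1{n_j}\sum_{k\in I_j}\mathbb E\|f_{T-k}\|_G^2 .$$
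Then $|I_j|\le n_j$ and $\sum_jE_j\le C\mathcal E$. Define $a^{(j)}$ like $a$, but keep only the inputs $f_{T-l}$ with $l\in I_j$. Put $d_j=a^{(j)}_T$.

For $k\in I_i$, the vector $a^{(j)}_{T-k}$ vanishes when $j<i$. Hence
$$a_{T-k}=\underbrace{a^{(i)}_{T-k}+a^{(i+1)}_{T-k}}_{a'_{T-k}}+\underbrace{\sum_{j\ge i+2}\big(a^{(j)}_{T-k}-d_j\big)}_{a''_{T-k}}+\underbrace{\sum_{j\ge i+2}d_j}_{a'''_{T-k}} .$$

*The term $a'$.* Each scalar kernel $(b(1-b)^l)_{l\ge0}$ sums to one. Young's convolution inequality in each eigencoordinate gives $\sum_t\mathbb E\|a_t^{(j)}\|_G^2\le n_jE_j$. By (7),
$$\mathcal N(a')^2\le\sum_i\frac2{n_i}\big(n_iE_i+n_{i+1}E_{i+1}\big)\le C\mathcal E .$$

*The term $a''$.* Let $k\in I_i$ and $l\in I_j$ with $j\ge i+2$. Then $k<2n_i$ and $l-k-1\ge n_j/2$. The coefficient of $f_{T-l}$ in $a^{(j)}_{T-k}-d_j$ is $BP^{l-k-1}(I-P^k)$. Its norm is at most
$$k\max_{b>0}b^2e^{-bn_j/2}\le Cn_i/n_j^2 .$$
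Summing over $l\in I_j$ and applying Cauchy–Schwarz gives $(\mathbb E\|a^{(j)}_{T-k}-d_j\|_G^2)^{1/2}\le C2^{i-j}\sqrt{E_j}$. By (7) and Young's inequality,
$$\mathcal N(a'')^2\le C\sum_i\Big(\sum_{j\ge i+2}2^{i-j}\sqrt{E_j}\Big)^2\le C\mathcal E .$$

*The term $a'''$.* By (8) and the triangle inequality,
$$\mathcal N(a''')\le\Big(\mathbb E\,\mathbb E_z\max_i\Big(\sum_{i\le j<J}z^\top d_j\Big)^2\Big)^{1/2}+\sum_{j\ge J}\big(\mathbb E\|d_j\|_G^2\big)^{1/2}. \tag{13}$$

We start with the last sum. A nonempty block $I_j$ has $2^j\le1+T/\tau\le1+\eta\lambda_{\max}T$. So the sum vanishes if $\kappa\ge1+\eta\lambda_{\max}T$.

Otherwise $2^J=2\kappa$, and (6) shows that every eigenvalue of $B$ satisfies $bn_j\ge\frac23\,2^j/\kappa\ge2^{j-J}$. For $j\ge J\ge1$, all $k\in I_j$ are at least $n_j/2$. Therefore
$$\sigma(I_j)\le C\max_b\,(bn_j)^2e^{-bn_j}\le C2^{J-j}.$$
By (12), the last sum in (13) is at most $C\sum_{j\ge J}2^{(J-j)/2}\sqrt{E_j}\le C\sqrt{\mathcal E}$.

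For the first term of (13) we use the Rademacher–Menshov argument. Let $\ell=\lceil\log_2J\rceil$. Every terminal segment of $\{0,\dots,2^\ell-1\}$ is a disjoint union of at most $\ell+1$ dyadic intervals. Thus
$$\max_i\Big(\sum_{i\le j<J}z^\top d_j\Big)^2\le(\ell+1)\sum_{\Delta}\Big(\sum_{j\in\Delta,\ j<J}z^\top d_j\Big)^2,$$
where $\Delta$ ranges over the dyadic subintervals of $\{0,\dots,2^\ell-1\}$. Apply (12) to the union of the blocks occurring in each inner sum. It shows that the term for $\Delta$ has expectation at most $3\sum_{j\in\Delta}E_j$.

Each $j$ belongs to $\ell+1$ dyadic intervals. So the maximum has expectation at most $3(\ell+1)^2\sum_jE_j\le C\log^2(1+J)\,\mathcal E$. Adding the bounds for $a'$, $a''$ and $a'''$ proves the lemma. $\square$

### A.5. Completing the Proof

We have $\tilde r=h+a+m+\tilde e-\tilde\nu$. By (7), $\mathcal N(\tilde r)$ is finite and $\mathcal N(\tilde e)^2\le\mathcal E$. By (8), $\mathcal N(\tilde\nu)^2\le2\mathcal L^\star$.

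Since $\alpha\le1/3$, Lemma A.1 gives $\mathcal N(m)\le\frac{\sqrt3}2\mathcal N(\tilde r)$. Apply the triangle inequality to $\tilde r$ and move $\mathcal N(m)$ to the left side. With Lemma A.2, this yields
$$\mathcal N(\tilde r)^2\le C\big[(1-\mu)^TD_T+\mathcal L^\star+\mathcal E+\mathcal N(a)^2\big].$$

Finally, $q_T-v^\star=h_T+a_T+m_T+e_T$. Lemmas A.1 and A.2 now give
$$\mathbb E\mathcal L(q_T)-\mathcal L^\star\le C\Big[(1-\mu)^TD_T+\alpha\mathcal L^\star+\varepsilon_T^2+\mathbb E\|a_T\|_G^2+\alpha\mathcal E+\alpha\,\mathcal N(a)^2\Big]. \tag{14}$$
Inserting Lemma A.3 proves (4). $\square$

## B. Proof of Theorem 3.4

We specify the features $z$ directly, which corresponds to taking $Q_x$ to be the identity and $x=R^\top z$.

### B.1. A Bad Sequence of Errors

In this subsection $y=0$, $v_0=0$, $\eta=\alpha$ and $q_t=v_t+e_t$. We construct a finite data set of nonzero features, and deterministic errors with $\|e_t\|_G\le1$, such that
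$$\mathbb E\|q_T\|_G^2\ge cJ_*\big(1+\alpha\log^2(1+J_*)\big). \tag{15}$$

If $J_*<8$, take $z=1$ in dimension one, $e_T=1$, and all other errors zero.

From now on assume $J_*\ge8$. Put $n=\lfloor J_*/4\rfloor\ge2$ and $N=\lceil4n/\alpha\rceil$. Then $2^{n-1}\le K$. We also have $2^{n+1}N\le T$, because
$$\alpha\,2^{n+1}N\le10n2^n\le2^{4n-1}-1\le\alpha T .$$

**Data.** Let $H$ be the $n\times n$ matrix with entries
$$H_{ji}=\frac1{4(i-j+1/2)} .$$
The numbers $1/(\pi(k+1/2))$, $k\in\mathbb Z$, are the Fourier coefficients of a unimodular multiple of $x\mapsto e^{-\mathrm ix/2}$ on $[0,2\pi]$. The doubly infinite Toeplitz matrix with these entries is therefore unitary, and so $\|H\|\le\pi/4<1$.

Let $O$ be the $2n\times n$ matrix obtained by stacking $H$ on top of $(I-H^\top H)^{1/2}$. Its columns are orthonormal. Its rows are nonzero and have norm at most one.

Put $\lambda_i=2^{-i}/(4n)$ for $1\le i\le n$, and draw $\omega$ uniformly from $\{1,\dots,2n\}$. The feature vector has two kinds of coordinates.

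- There are $n$ *signal* coordinates, $z_i=\sqrt{2n\lambda_i}\,O_{\omega i}$.
- For each $1\le j\le n$ there is a group of $2^j$ *probe* coordinates. If $\omega=j\le n$, one uniformly chosen coordinate of group $j$ equals $\pm1/\sqrt2$, with a uniform sign. All other probe coordinates are zero.

The matrix $G$ is diagonal. Signal coordinate $i$ has second moment $\lambda_i$, and every probe coordinate in group $j$ has second moment $\lambda_j$. Hence $\kappa=2^{n-1}\le K$. Also $0<\|z\|^2\le3/4$. All probabilities are rational, so this is uniform sampling from a finite data set with repetitions.

**Errors.** Let $\Lambda_i=\{k:\ 2^iN<k\le2^{i+1}N\}$ for $1\le i\le n$. For $k\in\Lambda_i$, let $e_{T-k}$ equal $-\lambda_i^{-1/2}$ on signal coordinate $i$ and zero elsewhere. All other errors, including $e_T$, are zero.

Since $1\le\eta\lambda_i2^iN\le13/12$ and $\eta\lambda_i\le1/24$, we have
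$$(1-\eta\lambda_i)^{2^iN}\le e^{-1},\qquad(1-\eta\lambda_i)^{2^{i+1}N}\ge e^{-5}. \tag{16}$$

**Contribution of the signal coordinates.** The mean $\bar v_t=\mathbb Ev_t$ obeys $\bar v_{t+1}=(I-\eta G)\bar v_t-\eta Ge_t$. It vanishes on the probe coordinates. On the signal coordinates, $s_i(t)=\sqrt{\lambda_i}\,\bar v_{t,i}$ satisfies
$$s_i(t+1)=(1-\eta\lambda_i)s_i(t)+\eta\lambda_i\mathbf 1\{T-t\in\Lambda_i\}.$$
Hence $0\le s_i(t)\le1$. With $c_0=(1-e^{-1})e^{-5}$, (16) gives
$$s_i(T-k)=0\ \text{ for }k\ge2^{i+1}N,\qquad s_i(T-k)\ge c_0\ \text{ for }0\le k\le2^iN . \tag{17}$$
By Jensen's inequality, the signal coordinates contribute at least $c_0^2n$ to $\mathbb E\|q_T\|_G^2$.

**Contribution of the probe coordinates.** Fix $2\le j\le n$ and $k\in\Lambda_{j-1}$, and let $\bar q=\mathbb Eq_{T-k}$. By (17), the number $\sqrt{\lambda_i}\,\bar q_i$ is zero for $i\le j-2$, equals $s_{j-1}(T-k)-1\le0$ for $i=j-1$, and is at least $c_0$ for $i\ge j$.

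Now $H_{j,j-1}<0$, and $H_{ji}>0$ for $i\ge j$. On the event $\omega=j$ we therefore have
$$z^\top\bar q\ \ge\ c_0\sqrt{2n}\sum_{i=j}^nH_{ji}\ \ge\ c\sqrt n\,\log(n-j+2). \tag{18}$$

A probe coordinate $p$ in group $j$ evolves by
$$v_{t+1,p}=(1-\eta\lambda_j)v_{t,p}+\zeta_{t,p},\qquad \zeta_{t,p}=-\eta\big(z_{t,p}\,z_t^\top q_t-\lambda_jq_{t,p}\big).$$
The $\zeta_{t,p}$ are martingale differences. Each is linear in $q_t$, which is independent of $z_t$. Apply Jensen's inequality conditionally on $z_t$, and use $\bar q_p=0$ and (18). For $k\in\Lambda_{j-1}$ this gives
$$\mathbb E\zeta_{T-k,p}^2\ge\eta^2\,\mathbb E_z\big[z_p^2(z^\top\bar q)^2\big]\ge c\,\eta^2\lambda_j\,n\log^2(n-j+2). \tag{19}$$
Here we used that $z_p\neq0$ implies $\omega=j$.

We have $|\Lambda_{j-1}|\,\eta\lambda_j\ge1/2$. By orthogonality and (16),
$$\mathbb Ev_{T,p}^2\ge\sum_{k\in\Lambda_{j-1}}(1-\eta\lambda_j)^{2(k-1)}\,\mathbb E\zeta_{T-k,p}^2\ge c\,\alpha n\log^2(n-j+2). \tag{20}$$
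The coordinates of group $j$ have total weight $2^j\lambda_j=1/(4n)$ in $\|\cdot\|_G^2$. So the group contributes at least $c\,\alpha\log^2(n-j+2)$.

Summing over $2\le j\le n$ and adding the signal coordinates gives
$$\mathbb E\|q_T\|_G^2\ge c\,n\big(1+\alpha\log^2(1+n)\big).$$
Since $n\ge J_*/8$, this proves (15).

### B.2. Making the Errors a Function of the Iterate

Rename the iterates of Appendix B.1 as $u_t$. Let $U_t$ be the finite set of values that $u_t$ can take, so that
$$U_0=\{0\},\qquad U_{t+1}=\{u-\eta zz^\top(u+e_t):\ u\in U_t,\ z\text{ in the data set}\}.$$

We perturb $e_0,\dots,e_{T-1}$ in turn so that these sets become pairwise disjoint. Fix $u\in U_t$, a feature $z$, and $u'\in U_0\cup\dots\cup U_t$. Since $z\ne0$, the equation $u-\eta zz^\top(u+e_t)=u'$ confines $e_t$ to an affine hyperplane. An arbitrarily small perturbation of $e_t$ avoids the finitely many such hyperplanes.

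The quantity $\mathbb E\|q_T\|_G^2$ is continuous in the errors. We can therefore keep $\|e_t\|_G\le2$ while losing at most a factor two in (15). Next multiply all errors by $\varepsilon/2$, which multiplies all iterates by the same number.

Let $U=\bigcup_{t\le T}U_t$, and define $\varphi(u)=u+e_t$ for $u\in U_t$. By disjointness, $\varphi$ is well defined. It satisfies
$$u_{t+1}=u_t-\eta z_tz_t^\top\varphi(u_t),\qquad\|\varphi(u_t)-u_t\|_G\le\varepsilon, \tag{21}$$
$$\mathbb E\|\varphi(u_T)\|_G^2\ge cJ_*\big(1+\alpha\log^2(1+J_*)\big)\varepsilon^2 . \tag{22}$$

### B.3. Simulation by the Absmax Quantizer

**Lemma B.1.** *Let $Q_w$ be the quantizer (1), let $U\subset\mathbb R^m$ be finite and nonempty, and let $\varphi:U\to\mathbb R^m$ be any map. For $d=1+|U|+m$, there are $v^\circ\in\mathbb R^d$ and $A\in\mathbb R^{d\times m}$ with $A^\top A=I$ such that*
$$A^\top\big(Q_w(v^\circ+Au)-v^\circ\big)=\varphi(u)\qquad\text{for all }u\in U .$$

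*Proof.* One coordinate will set the scale, and the scale will identify the point $u$.

Choose $a_0\in\mathbb R^m$ with $\|a_0\|\le1/2$ such that $u\mapsto a_0^\top u$ is injective on $U$. List $U=\{u^1,\dots,u^r\}$ so that the numbers $p_k=a_0^\top u^k/M$ increase. Choose thresholds with
$$p_1<\theta_1<p_2<\dots<p_r<\theta_r .$$

For $S>0$, define the $r\times r$ matrix $W(S)$ by
$$W_{ki}(S)=\frac{(S+p_k)\mathbf 1\{i\ge k\}-(S+\theta_i)/2}{S}.$$
As $S\to\infty$, it tends to the matrix with entries $\mathbf 1\{i\ge k\}-\frac12$. This limit is invertible. Indeed, if it annihilates a vector $x$, subtracting consecutive rows gives $x_1=\dots=x_{r-1}=0$, and the last row then gives $x_r=0$.

For large $S$ we can therefore solve
$$\sum_{i=1}^rW_{ki}(S)\,a_i=\varphi(u^k)-Mp_ka_0,\qquad k=1,\dots,r, \tag{23}$$
for $a_1,\dots,a_r\in\mathbb R^m$. These vectors stay bounded as $S\to\infty$.

Build $A$ and $v^\circ$ from the following rows and entries.

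- Row $0$ of $A$ is $a_0^\top$, and $v^\circ_0=MS$.
- For $1\le i\le r$, row $i$ is $a_i^\top/S$, and $v_i^\circ=(S+\theta_i)/2$.
- The last $m$ rows form the matrix $\big(I-a_0a_0^\top-S^{-2}\sum_{i\ge1}a_ia_i^\top\big)^{1/2}$, and the corresponding entries of $v^\circ$ are zero.

For large $S$ the square root exists, and $A^\top A=I$.

Consider the vector $v^\circ+Au^k$ for large $S$. Its entry $0$ equals $M(S+p_k)$ and is the largest in absolute value. So the scale is $s=S+p_k$, and this entry is reproduced exactly. For $1\le i\le r$, entry $i$ equals
$$s/2+(\theta_i-p_k)/2+O(1/S).$$
It is rounded to $s$ if $i\ge k$, and to $0$ otherwise. The last $m$ entries are bounded and are rounded to $0$. By (23),
$$A^\top\big(Q_w(v^\circ+Au^k)-v^\circ\big)=Mp_ka_0+\sum_{i=1}^rW_{ki}(S)\,a_i=\varphi(u^k).\qquad\square$$

To finish the proof of Theorem 3.4, apply Lemma B.1 to the map $\varphi$ of Appendix B.2. Use the features $Az$, the labels $(Az)^\top v^\circ$ and the starting point $v_0=v^\circ$. Then $\mathcal L(v_0)=0$ and $\|Az\|\le1$. The new Gram matrix $AGA^\top$ has the same nonzero eigenvalues as $G$.

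If $v_t=v^\circ+Au_t$, the residual on sample $t$ is $z_t^\top\varphi(u_t)$. Equations (2) and (21) then give $v_{t+1}=v^\circ+Au_{t+1}$. By induction this representation holds for all $t\le T$. Consequently
$$\|Q_w(v_t)-v_t\|_{AGA^\top}=\|\varphi(u_t)-u_t\|_G\le\varepsilon,\qquad\mathcal L(Q_w(v_T))=\tfrac12\|\varphi(u_T)\|_G^2 .$$
The theorem follows from (22). $\square$

## C. Proof of Proposition 3.5

**Upper bound.** We use the notation of Appendix A. The $f_t$ are now martingale differences. By (6), every eigenvalue $b$ of $B$ satisfies $(\tau+k)\,b(1-b)^{k-1}\le3$. Orthogonality therefore gives
$$\mathbb E\|d_j\|_G^2\le C\varepsilon^2\sum_{k\in I_j}(\tau+k)^{-2}\le C2^{-j}\varepsilon^2 .$$
Both $(\mathbb E\|a_T\|_G^2)^{1/2}$ and $\mathcal N(a''')$ are at most $\sum_j(\mathbb E\|d_j\|_G^2)^{1/2}\le C\varepsilon$.

The proof of Lemma A.3 shows $\mathcal N(a')^2+\mathcal N(a'')^2\le C\mathcal E$. The proof of Corollary 3.3 shows $\mathcal E\le CJ\varepsilon^2$. Substituting these bounds into (14) gives (5) with the factor $1+\alpha J$.

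**Lower bound.** By scaling, take $\varepsilon=1$. If $J_*<8$, use $z=1$, $y=0$, $v_0=0$, a random sign for $e_T$, and no other errors.

Otherwise use the construction of Appendix B.1, and multiply each error by an independent random sign. Let $e_T$ be $\pm\lambda_1^{-1/2}$ on the first signal coordinate, again with an independent sign. Then $\mathbb Ev_t=0$ for all $t$, and $\mathbb E\|q_T\|_G^2=1+\mathbb E\|v_T\|_G^2$.

In (19), condition on both the sample and the current sign. This replaces $\bar q$ by $e_{T-k}$. For $k\in\Lambda_{j-1}$ and $\omega=j$,
$$(z^\top e_{T-k})^2=2nH_{j,j-1}^2=n/2 .$$
Hence (19) and (20) hold without the logarithmic factor. Each of the groups $j=2,\dots,n$ contributes at least $c\alpha$, and so
$$\mathbb E\|q_T\|_G^2\ge1+c\alpha(n-1)\ge c\,(1+\alpha J_*).\qquad\square$$
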